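\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\def\ex{\mbox{\rm E\,}}
\def\var{\mbox{\rm Var\,}}
\def\I{\mbox{\bf 1}}

\begin{document}

\title{The Minimax Rate for the Structural Distribution
Function under an Arbitrary Modulus of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Es, Klaassen and Mnatsakanov showed that the structural distribution
function of a sparse multinomial sample can be estimated consistently if the
cell probabilities have a continuous limiting parent density. We determine the
minimax $L_1$ risk in this problem up to constant factors, for an arbitrary
bounded modulus of continuity and any number of cells above the cube root of
the sample size. The risk is governed by an average of the modulus over many
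scales. One estimator, which does not use the modulus, attains it in all
cases, whereas grouping in general does not. A necessary and sufficient
condition for uniform consistency follows.
\end{abstract}

\section{The structural distribution function}\label{intro}

Suppose that $X=(X_1,\dots,X_M)$ has a mult$(n,p)$ distribution and write
$\theta_i=Mp_i$. We want to estimate the {\em structural distribution function}
\[
F_M(x)=\frac1M\sum_{i=1}^M\I_{[\theta_i\le x]}.
\]
The loss is $\|\hat F-F_M\|=\int|\hat F-F_M|$. For distributions on a fixed
bounded interval this distance metrizes weak convergence. We assume throughout
that $M>n^{1/3}$, which includes the sparse case where $M$ is at least of
order $n$.

In the sparse case, replacing $p$ by $X/n$ gives an inconsistent estimator;
see Khmaladze (1988) and Klaassen and Mnatsakanov (2000). Let the {\em parent
density} $g_M$ equal $\theta_i$ on $((i-1)/M,i/M]$. Van Es, Klaassen and
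Mnatsakanov (2002, Theorems 5.1 and 5.2) proved that grouping or kernel
smoothing of the counts restores weak consistency if
\begin{equation}\label{old}
\sup_{0<u\le1}|g_M(u)-g(u)|\to0\quad\mbox{for some continuous $g$ on $[0,1]$}.
\end{equation}
They left open the rate of convergence and the choice of the smoothing
parameter. Van Es and Kolios (2002) bound the pointwise error of grouping for
differentiable $g$, and Radavi\v cius (2020) obtains consistency from
auxiliary information on the cells.

Call $\omega:(0,1]\to(0,\infty)$ a {\em modulus} if $\omega(h)$ is
nondecreasing and $\omega(h)/h$ is nonincreasing. Let ${\cal P}(M,\omega)$ be
the set of probability vectors $p$ with
\[
|\theta_i-\theta_j|\le\omega(|i-j|/M),\quad i\ne j.
\]
The modulus may depend on $n$ and need not vanish at $0+$. We only require
\begin{equation}\label{B}
1/B\le\omega(1)\le B-1
\end{equation}
for a constant $B\ge2$, so that $\theta_i\le B$. Every sequence satisfying
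(\ref{old}) is covered: take $\omega(h)=h+\omega_g(h)+2\sup|g_M-g|$, where
$\omega_g$ is the least concave majorant of the modulus of continuity of $g$.

For $k=1,2,\dots$ put
\[
m_k=2^{k-1}\lfloor n^{1/3}\rfloor,\qquad
\omega_k=\omega(1/m_k)\I_{[m_k<M]} .
\]
We shall see that the best possible grouping has a maximal risk of order
\begin{equation}\label{r0}
r_0=\min_{k\ge1}\Big\{\sqrt{\frac{m_k}{n}}+\omega_k\Big\}.
\end{equation}
Our main result is that the minimax risk over ${\cal P}(M,\omega)$ equals
\begin{equation}\label{r}
r=\min_{k\ge1}\Big\{\sqrt{\frac{m_k}{kn}}
+\frac1k\sum_{j=k}^{2k-1}\omega_j\Big\},
\end{equation}
up to factors that depend on $B$ only. So the stochastic term is divided by
$\sqrt k$, and the bias of one grouping is replaced by the average bias of $k$
successively finer groupings. The rate is attained without knowledge of
$\omega$.

The closest earlier results concern two related problems. If nothing is assumed
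about the order of the cells, estimating $F_M$ amounts to estimating the sorted
vector $p$, as in Valiant and Valiant (2011). Han, Jiao and Weissman (2018)
show that for $M=O(n\log n)$ the minimax risk over all $p$ is of order
$\sqrt{M/(n\log n)}$, apart from a term of size at most $n^{-1/3+o(1)}$.
Applied to $m$ equal groups, their estimator yields the bound
\begin{equation}\label{hjw}
\sqrt{\frac m{n\log n}}+\omega(1/m)\I_{[m<M]}+n^{-1/3+o(1)}.
\end{equation}
The first two terms also appear in the estimation of the $L_1$ norm of a smooth
signal in white noise; see Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao
and Mukherjee (2020). The latter prove that balancing these terms is optimal
under integrated smoothness conditions, and leave the case of uniform
smoothness open. By (\ref{r}), the bound (\ref{hjw}) is in general not optimal
in our problem.

Section \ref{examples} evaluates the rates for some moduli. The estimator is
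constructed in Section \ref{estimators}, and Section \ref{technique} collects
three tools. The theorems are stated and proved in Section \ref{rates}. We
comment on their scope in Section \ref{discussion}.

\section{Some examples}\label{examples}

Write $\epsilon_k=\sqrt{m_k/(kn)}$ and
$\bar\omega_k=k^{-1}\sum_{j=k}^{2k-1}\omega_j$ for the two terms in (\ref{r}).
We have
\begin{equation}\label{eps}
n^{-1/3}/\sqrt2\le\epsilon_1\le n^{-1/3}\le 1/m_1,\qquad
\epsilon_k\le\epsilon_{k+1}\le\sqrt2\,\epsilon_k,
\end{equation}
while $\bar\omega_k=\int_1^2\omega_{\lfloor ku\rfloor}du$ is nonincreasing.
Hence the order of $r$ is that of $\epsilon_k$ at the index where the two
sequences cross. In the following table $0<s<1$, $a\ge0$ and $\alpha>0$ are
fixed, and the entries give orders of magnitude.

\begin{center}\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|l|l|l}
$\omega(h)$, $h$ small & $r_0$ & $r/r_0$ if $M\asymp n$ &
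$r/r_0$ if $M\ge n^{1+\alpha}$\\ \hline
$h$ & $n^{-1/3}$ & $1$ & $1$\\
$h\log(1/h)$ & $(n^{-1}\log n)^{1/3}$ & $(\log\log n)^{-2/3}$ &
$(\log\log n)^{-2/3}$\\
$h^s$ & $n^{-\frac s{2s+1}}$ & $(\log n)^{-\frac{s+1}{2s+1}}$ &
$(\log n)^{-\frac{s+1}{2s+1}}$\\
$(\log(1/h))^{-a}$ & $(\log n)^{-a}$ & $\log\log n/\log n$ & $1$
\end{tabular}
\end{center}

In the first three rows $\bar\omega_k\asymp\omega_k/k$, and the crossing
occurs at $k$ of order $1$, $\log\log n$ and $\log n$, respectively. In the
last row $\bar\omega_k\asymp\omega_k\min\{1,k^{-1}\log(2M/m_k)\}$ for $m_k<M$,
and the crossing occurs at $k\asymp\log n$.

For comparison, (\ref{hjw}) gives $(n\log n)^{-s/(2s+1)}$ in the third row,
which exceeds $r$ by a factor $(\log n)^{1/(2s+1)}$. In the last row with
$M\asymp n$ it gives $(\log n)^{-\max(a,1/2)}$, against
$r\asymp(\log n)^{-a-1}\log\log n$. For $a=0$ the order of the cells plays no
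role, and $r\asymp\log\log n/\log n$ agrees with the rate for a compactly
supported Poisson mixing distribution in Miao et al.\ (2024).

\section{Estimators based on nested groupings}\label{estimators}

\subsection{Grouping}

Given a partition of the cells into groups $I$ of consecutive cells, the
{\em grouped cells estimator} is
\begin{equation}\label{grouped}
x\mapsto\sum_I\frac{|I|}M\,\I_{[\frac M{n|I|}\sum_{j\in I}X_j\le x]}.
\end{equation}
We shall use many partitions at once. Let ${\cal G}_k$ consist of the nonempty
sets among $\{i:(j-1)/m_k<i/M\le j/m_k\}$, $j=1,\dots,m_k$. These partitions
are nested. Let $\bar k$ be the first $k$ with $m_k\ge M$. From $\bar k$ on,
all groups are single cells. For $I\in{\cal G}_k$ we have
\begin{equation}\label{sizes}
|I|/M\ge1/(2m_k),\qquad\mbox{and}\quad |I|/M\le2/m_k\ \mbox{ if }k\le\bar k.
\end{equation}
Let $I_k(i)\in{\cal G}_k$ be the group containing $i$, and put
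\[
w_{k,i}(j)=\frac M{|I_k(i)|}\I_{[j\in I_k(i)]},\qquad
a_k(i)=\sum_jw_{k,i}(j)p_j .
\]
So $a_k(i)$ is the mean of $\theta$ over $I_k(i)$. The oscillations
\[
\Delta_k=\max_{I\in{\cal G}_k}\max_{i,j\in I}|\theta_i-\theta_j|,\qquad
\bar\Delta_k=\frac1k\sum_{j=k}^{2k-1}\Delta_j
\]
are nonincreasing in $k$ and vanish for $k\ge\bar k$. On ${\cal P}(M,\omega)$
we have $\Delta_k\le\omega_k$.

\subsection{A multiscale estimator}

Put $\nu=n/2$, draw $N\sim\mbox{Poisson}(\nu)$, and let $Y$ be the vector of
cell counts of a random subsample of $\min(N,n)$ of the observations. Fix
$k\le\bar k$ and an upper bound $B$ for the $\theta_i$. Define
\[
L=\max\{0,\lfloor\log_2(k/40)\rfloor\},\qquad K=2^L,\qquad
\eta=6\sqrt{\frac{Bm_k}{nK}},
\]
and $k_l=k+2^l-1$ for $l=0,\dots,L$. Note that
\begin{equation}\label{K}
k/80<K\le\min\{k,1+k/40\},\qquad \eta\le54\sqrt B\,\epsilon_k .
\end{equation}
With $\iota$ the imaginary unit, $t\in\mathbb R$ and $z\in\mathbb C^L$, let
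\[
w_i^z=w_{k,i}+\sum_{l=1}^Lz_l(w_{k_l,i}-w_{k_{l-1},i}),\qquad
Z_i(t,z)=\prod_{j=1}^M\Big(1+\frac{\iota t}\nu\,w_i^z(j)\Big)^{Y_j}.
\]
At $z=(1,\dots,1)$ this estimates $\exp(\iota ta_{k_L}(i))$, but its variance
is far too large. We therefore truncate it as a polynomial in $z$. For a
vector $D=(D_1,\dots,D_L)$ of nonnegative integers, let $T_{i,D}(t)$ be the sum
of the coefficients in $Z_i(t,z)$ of all monomials $z_1^{j_1}\cdots z_L^{j_L}$
with $j_l\le D_l$ for every $l$. If $L=0$, there is one empty vector $D$ and
$T_{i,D}=Z_i$. The characteristic function of $F_M$ is estimated by
\[
\hat\varphi_D(t)=\frac1M\sum_{i=1}^MT_{i,D}(t).
\]

We invert it in the way that is usual in deconvolution. Fix a symmetric random
variable $V$ whose characteristic function $\kappa$ is infinitely
differentiable and vanishes outside $[-1,1]$, and put $\mu=\ex|V|$. One may take
for $\kappa$ the normalized convolution square of a smooth even bump function.
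For smooth $\varphi$ with $\varphi(0)=1$ and
$\varphi(-t)=\overline{\varphi(t)}$, define the real function
\[
S_\eta\varphi(x)=\int_{-\infty}^x\frac1{2\pi}
\int e^{-\iota ty}\kappa(\eta t)\varphi(t)\,dt\,dy .
\]
Our preliminary estimators are $\tilde F_{k,D}=S_\eta\hat\varphi_D$.

\subsection{The choice of the smoothing parameters}\label{choice}

The right degrees $D$ depend on how the oscillation of $\theta$ is spread over
the scales. We choose $D$ and $k$ by pairwise comparisons, following ideas of
Kerkyacharian, Lepski and Picard (2001) and Goldenshluger and Lepski (2011).

Put $|D|=\sum_l2^lD_l$ and ${\cal D}=\{D:|D|\le3K\}$, and let $D\vee D'$
denote the coordinatewise maximum. Let ${\cal F}$ be the set of distribution
functions on $[0,B]$ with mean one. It is compact and contains $F_M$. Let
$\hat F^{(k)}$ minimize
\[
\Gamma_k(G)=\min_{D\in{\cal D}}\max_{D'\in{\cal D}}
\int_0^B|G-\tilde F_{k,D\vee D'}|
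\]
over $G\in{\cal F}$. With $\Lambda=540(1+\mu)\sqrt B$, put
\[
A_k=\max_{k\le k'\le\bar k}
\big(\|\hat F^{(k)}-\hat F^{(k')}\|-2\Lambda\epsilon_{k'}\big)_+ ,
\]
and let $\hat k$ minimize $A_k+\Lambda\epsilon_k$ over $1\le k\le\bar k$. The
{\em multiscale estimator} is
\[
\hat F_M=\hat F^{(\hat k)}.
\]
Taking its conditional expectation given $X$ removes the randomization and
does not increase the risk.

\section{Relevant techniques}\label{technique}

\subsection{Poissonization}\label{poisson}

The vector $Y$ above can be coupled with a vector of independent
Poisson$(\nu p_j)$ counts so that the two agree unless $N>n$. This event has
probability at most $2/n$. Two distribution functions on $[0,\infty)$ with mean
one are at distance at most 2. So, at a cost of $4/n$ in the risk of
$\hat F_M$, we may treat the $Y_j$ as independent Poisson variables.
Conversely, from independent Poisson$(2np_j)$ counts one can generate $X$ by
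subsampling, except on an event of probability at most $2/n$.

For independent $Y_j\sim\mbox{Poisson}(\lambda_j)$ and complex $c_j$, the
product $Z=\prod_j(1+c_j)^{Y_j}$ satisfies
\begin{equation}\label{product}
\ex Z=e^{\sum_j\lambda_jc_j},\qquad
\var Z=\ex|Z-\ex Z|^2=|\ex Z|^2\big(e^{\sum_j\lambda_j|c_j|^2}-1\big).
\end{equation}
Both identities follow from $\ex u^{Y_j}=e^{\lambda_j(u-1)}$.

\subsection{Truncated exponentials and the $L_1$ distance}

Write $f^\wedge(t)=\int e^{\iota tx}f(x)dx$. The difference
$S_\eta\varphi_1-S_\eta\varphi_2$ is a rapidly decreasing function with
\begin{equation}\label{ft}
(S_\eta\varphi_1-S_\eta\varphi_2)^\wedge(t)
=\iota\kappa(\eta t)\,\frac{\varphi_1(t)-\varphi_2(t)}t .
\end{equation}
The next proposition will control the bias. Let $e_D(x)=\sum_{j=0}^Dx^j/j!$.

\begin{prop}\label{prop:bias}
Let $a_0,\dots,a_L$ be real, put $d_l=a_l-a_{l-1}$, and let the integers $D_l$
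satisfy $D_l\ge\lfloor16|d_l|/\eta\rfloor+L-l$. Then
$\varphi(t)=e^{\iota ta_0}\prod_{l=1}^Le_{D_l}(\iota td_l)$ satisfies
\[
\int|S_\eta\varphi(x)-\I_{[a_L\le x]}|\,dx\le(3+4\mu)\eta .
\]
\end{prop}

\noindent{\bf Proof}
By translation and scaling we may take $a_L=0$ and $\eta=1$. Then
$\varphi(t)=\prod_le^{-\iota td_l}e_{D_l}(\iota td_l)$. The derivative of
$e^{-x}e_D(x)$ is $-e^{-x}x^D/D!$. So for complex $x$ with $|x|\le(D+1)/8$,
\[
|e^{-x}e_D(x)-1|\le\frac{e^{|x|}|x|^{D+1}}{(D+1)!}
\le\Big(\frac{e^{9/8}}8\Big)^{D+1}\le2^{-D-1}.
\]
For complex $|t|\le2$ this applies to every factor, and gives
$|\varphi(t)|\le\prod_l(1+2^{l-L-1})\le e$. By the maximum principle the entire
function $Q(t)=(\varphi(t)-1)/t$ is bounded by 2 on that disc. By Cauchy's
estimate $|Q'|\le2$ on $[-1,1]$.

Let $W=S_11$ be the distribution function of $V$ and let $f=S_1\varphi-W$.
Then $f^\wedge=\iota\kappa Q$ by (\ref{ft}). Since $|\kappa|\le1$ and
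$|\kappa'|\le\mu$, the Cauchy--Schwarz inequality and Plancherel's identity
yield
\[
\|f\|^2\le\pi\int(1+x^2)f^2(x)dx
=\frac12\int_{-1}^1\big(|\kappa Q|^2+|(\kappa Q)'|^2\big)\le9(1+\mu)^2 .
\]
It remains to add $\int|W(x)-\I_{[0\le x]}|dx=\mu$. \hfill$\Box$

\subsection{Hiding a parity at several scales}

Priors with matching moments are a standard source of lower bounds; see
Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). We need a
version in which the contributions of different scales multiply. To this end
one bit is written as the parity of several random bits, as in the XOR lemma of
Sahai and Vadhan (2003).

Let ${\cal A}$ be a nonempty finite set and let $D_l,N_l\ge1$, $l\in{\cal A}$,
be integers. Let $\pi_l^\sigma$ be the binomial$(D_l,1/2)$ distribution
conditioned on having parity $\sigma\in\{0,1\}$. For $b\in\{0,1\}$ the
{\em parity prior} $\Pi^b$ is the distribution of the following array $\xi$.
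First draw $(\sigma_l)$ uniformly from the vectors in $\{0,1\}^{\cal A}$ whose
sum has parity $b$. Then draw $\xi_{lj}\sim\pi_l^{\sigma_l}$, $l\in{\cal A}$,
$j=1,\dots,N_l$, independently.

\begin{prop}\label{prop:parity}
Let $\lambda_0>0$ and let $f_{lj}$ be mutually orthogonal vectors with
$\sum_if_{lj}(i)^2\le\lambda_0v_l$. Given $\xi\sim\Pi^b$, let the $Y_i$ be
independent Poisson variables with means
$\lambda_0+\sum_{l,j}\xi_{lj}f_{lj}(i)$, assumed to be positive. If $P^b$
denotes the unconditional distribution of $Y$, then the total variation
distance satisfies
\[
{\rm TV}(P^0,P^1)\le\prod_{l\in{\cal A}}N_l\,(ev_lD_l)^{D_l/2}\,
e^{N_lv_lD_l^2/2}.
\]
\end{prop}

\noindent{\bf Proof}
Let ${\cal L}_\xi$ be the likelihood ratio of $Y$ with respect to the case
$\xi=0$. By orthogonality,
$\ex_0{\cal L}_\xi{\cal L}_{\xi'}=\exp(\sum v_{lj}\xi_{lj}\xi'_{lj})$, where
$v_{lj}=\sum_if_{lj}(i)^2/\lambda_0\le v_l$. For a signed measure $\Pi$ on some
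of the coordinates of $\xi$, with the others set to zero, put
\[
[\Pi]^2=\ex_0\Big(\int{\cal L}_\xi\,d\Pi(\xi)\Big)^2
=\iint e^{\sum v_{lj}\xi_{lj}\xi'_{lj}}\,d\Pi(\xi)\,d\Pi(\xi').
\]
The first expression shows that $[\cdot]$ is a seminorm and that
${\rm TV}(P^0,P^1)\le[\Pi^0-\Pi^1]$. The second shows that $[\cdot]$ is
multiplicative on product measures.

Consider a single coordinate $(l,j)$. Clearly
$[\pi_l^\sigma]^2\le e^{v_lD_l^2}$. The measure $\pi_l^0-\pi_l^1$ gives mass
$2^{1-D_l}(-1)^x\binom{D_l}x$ to $x$, so its moments of order less than $D_l$
vanish. Its moment of order $q$ is at most $D_l^q$ in absolute value. Expanding
the exponential we get
\[
[\pi_l^0-\pi_l^1]^2\le\sum_{q\ge D_l}\frac{(v_lD_l^2)^q}{q!}
\le(ev_lD_l)^{D_l}e^{v_lD_l^2}.
\]
Changing one coordinate at a time therefore gives
\[
\big[(\pi_l^0)^{\otimes N_l}-(\pi_l^1)^{\otimes N_l}\big]
\le N_l(ev_lD_l)^{D_l/2}e^{N_lv_lD_l^2/2}.
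\]
The proposition now follows from the identity
\[
\Pi^0-\Pi^1=2^{1-|{\cal A}|}\bigotimes_{l\in{\cal A}}
\big((\pi_l^0)^{\otimes N_l}-(\pi_l^1)^{\otimes N_l}\big).
\]
\hfill$\Box$

\section{Rates and consistency}\label{rates}

In this section $C$ denotes constants that depend only on the fixed function
$\kappa$, and $c_B$ denotes positive constants that depend only on $B$. By
(\ref{B}) and (\ref{eps}),
\begin{equation}\label{start}
\bar\omega_1=\omega_1\ge\omega(1)/m_1\ge\epsilon_1/B .
\end{equation}

\subsection{Grouping}

We first determine what the grouped cells estimator can achieve.

\begin{prop}\label{prop:group}
Let (\ref{B}) hold and let $n\ge8$. The maximal risk of (\ref{grouped}) over
${\cal P}(M,\omega)$ is at most $r_0$ for one of the partitions ${\cal G}_k$,
and at least $c_Br_0$ for every fixed partition into consecutive groups.
\end{prop}

\noindent{\bf Proof}
Let $X_I$ and $q_I$ be the count and the probability of group $I$. As in Van
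Es, Klaassen and Mnatsakanov (2002), the risk for ${\cal G}_k$ is at most
$\sum_I\ex|X_I/n-q_I|+\Delta_k\le\sqrt{m_k/n}+\omega_k$.

For the lower bound let $k$ be the largest index with
$\omega_k\ge\sqrt{m_k/n}/B$, which exists by (\ref{start}). Put
$\sigma=\sqrt{m_k/n}$. Then $r_0\le3\sigma$, $\sigma\le B^2$ and $2\le m_k<M$.
Call a group small if $|I|\le M/m_k$.

Suppose that the small groups contain at least half of the cells. For uniform
$p$ the loss equals $\sum_I|X_I/n-q_I|$. A centered binomial variable with
variance $v$ has fourth moment at most $v+3v^2$. By H\"older's inequality its
absolute mean is at least $v/\sqrt{1+3v}$. So each small group contributes at
least $q_I/(2\sqrt{1+3\sigma^{-2}})$, and the risk is at least $c_B\sigma$.

Otherwise, put $\ell=\lfloor M/m_k\rfloor+1\ge2$. We can cover at least $M/4$
cells by disjoint runs of $\ell$ cells, each lying within one group. At the
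$x$th cell of each run let $\theta=1+a\sin(2\pi(x-1/2)/\ell)$, with
$a=\omega_k/(2\pi B)$. Elsewhere let $\theta=1$. This defines an element of
${\cal P}(M,\omega)$, because $\omega(h)\ge\omega_k\min(1,m_kh)$. It has the
same group probabilities as the uniform vector. The two structural
distribution functions are at distance $M^{-1}\sum|\theta_i-1|\ge a/8$. Hence
one of the two risks is at least $a/16\ge c_B\sigma$. \hfill$\Box$

\subsection{The multiscale estimator}

The upper bound holds for each $p$ separately, in terms of its own
oscillations.

\begin{thm}\label{thm:upper}
For all $n$, all $M>n^{1/3}$ and all $p$ with $\max_i\theta_i\le B$, the
multiscale estimator satisfies
\begin{equation}\label{oracle}
\ex\|\hat F_M-F_M\|\le CB\,\min_{k\ge1}
\Big\{\sqrt{\frac{m_k}{kn}}+\frac1k\sum_{j=k}^{2k-1}\Delta_j\Big\}.
\end{equation}
In particular, its maximal risk over ${\cal P}(M,\omega)$ is at most $CBr$, for
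all moduli satisfying (\ref{B}) simultaneously.
\end{thm}

\noindent{\bf Proof}
By Section \ref{poisson} we may take the $Y_j$ to be independent
Poisson$(\nu p_j)$. Let $k^*\le\bar k$ be the first index with
$\bar\Delta_k\le\epsilon_k/100$. This inequality then holds for all
$k\ge k^*$. For $k<k^*$ we have
$\bar\Delta_k\ge\bar\Delta_{k^*-1}>\epsilon_{k^*-1}/100$. So by (\ref{eps}) it
suffices to bound the risk by $CB\epsilon_{k^*}$.

Fix $k$ with $k^*\le k\le\bar k$. By (\ref{K}) and
$K\eta=6\sqrt{BkK}\,\epsilon_k$ we have
\[
\sum_{j=0}^{K-1}\Delta_{k+j}\le k\epsilon_k/100\le K\eta/64 .
\]
Since $\Delta_j$ is nonincreasing, it follows that
\begin{equation}\label{condense}
\Delta_{k_L}\le\eta,\qquad
\sum_{l=1}^L2^l\Delta_{k_{l-1}}\le4\sum_{j=0}^{K-1}\Delta_{k+j}\le K\eta/16 .
\end{equation}
Here the term $l=1$ is compared with $j=0$, and a term $l\ge2$ with
$2^{l-2}\le j<2^{l-1}$. Define
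\[
D^*_l=\lfloor16\Delta_{k_{l-1}}/\eta\rfloor+L-l,\quad l=1,\dots,L.
\]
Because $\sum_l2^l(L-l)\le2K$, we have $D^*\in{\cal D}$.

\medskip\noindent{\em The bias.}
The differences $d_l(i)=a_{k_l}(i)-a_{k_{l-1}}(i)$ satisfy
$|d_l(i)|\le\Delta_{k_{l-1}}$, and (\ref{product}) gives
\begin{equation}\label{EZ}
\ex Z_i(t,z)=\exp\Big(\iota ta_k(i)+\iota t\sum_lz_ld_l(i)\Big).
\end{equation}
Let $\rho_l=2^{-2^l}$ and let $\Sigma$ be the uniform probability distribution
on the torus $\{z:|z_l|=\rho_l,\ l=1,\dots,L\}$. By Cauchy's formula,
\begin{equation}\label{cauchy}
T_{i,D}(t)=\int Z_i(t,z)\prod_{l=1}^L\Big(\sum_{j=0}^{D_l}z_l^{-j}\Big)
d\Sigma(z).
\end{equation}
Taking expectations we find
$\ex T_{i,D}(t)=e^{\iota ta_k(i)}\prod_le_{D_l}(\iota td_l(i))$. If
$D\ge D^*$ coordinatewise, Proposition \ref{prop:bias} applies for every $i$.
Moreover $|a_{k_L}(i)-\theta_i|\le\eta$ by (\ref{condense}). Averaging over
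$i$, we see that $\bar F_{k,D}=S_\eta(\ex\hat\varphi_D)$ satisfies
\begin{equation}\label{bias}
\|\bar F_{k,D}-F_M\|\le4(1+\mu)\eta,\qquad D\ge D^*.
\end{equation}

\medskip\noindent{\em The variance.}
By (\ref{sizes}) we have
$\sum_jw_{k_l,i}(j)^2p_j\le2Bm_{k_l}=2Bm_k2^{2^l-1}$. For $z$ on the torus the
triangle inequality gives
\[
\Big(\sum_j|w_i^z(j)|^2p_j\Big)^{1/2}
\le\sqrt{2Bm_k}\,\Big(1+2\sum_{l\ge1}\rho_l2^{(2^l-1)/2}\Big)
\le3\sqrt{2Bm_k}.
\]
Hence $t^2\nu^{-1}\sum_j|w_i^z(j)|^2p_j\le K\eta^2t^2$. Let $|t|\le1/\eta$. By
(\ref{condense}) and (\ref{EZ}) we have $|\ex Z_i(t,z)|^2\le e^K$, so
(\ref{product}) yields
\[
\var Z_i(t,z)\le e^K\big(e^{K\eta^2t^2}-1\big)\le2^{3K}\eta^2t^2 .
\]
Since $\prod_l(1-\rho_l)^{-1}\le2$, the product in (\ref{cauchy}) is at most
$2^{|D|+1}$ in absolute value. For $|D|\le6K$ Minkowski's inequality thus gives
$\var T_{i,D}(t)\le4\cdot2^{15K}\eta^2t^2$. Now $T_{i,D}$ depends only on the
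counts in $I_k(i)$. By independence of the groups and (\ref{sizes}),
\[
\var\hat\varphi_D(t)\le\sum_{I\in{\cal G}_k}\Big(\frac{|I|}M\Big)^2
\max_i\var T_{i,D}(t)\le\frac8{m_k}\,2^{15K}\eta^2t^2 .
\]
By (\ref{ft}) and Plancherel's identity,
\[
\ex\int(\tilde F_{k,D}-\bar F_{k,D})^2
\le\frac1{2\pi}\int_{-1/\eta}^{1/\eta}\frac{\var\hat\varphi_D(t)}{t^2}\,dt
\le\frac{3\cdot2^{15K}\eta}{m_k}.
\]
The set ${\cal D}$ has at most $2^{3K}\sum_D2^{-|D|}\le2^{3K+1}$ elements, and
$|D^*\vee D'|\le6K$ for $D'\in{\cal D}$. Consequently
\[
U_k=\max_{D'\in{\cal D}}\int_0^B
|\tilde F_{k,D^*\vee D'}-\bar F_{k,D^*\vee D'}|
\]
satisfies $\ex U_k^2\le6B\,2^{18K}\eta/m_k$. With $K\le1+k/40$ and
$m_k\ge2^{k-2}n^{1/3}$ we arrive at
\begin{equation}\label{U}
\ex(U_k-\eta)_+\le\ex U_k^2/\eta\le CB\,2^{-k/2}n^{-1/3}.
\end{equation}

\medskip\noindent{\em The choice of $D$.}
Let $G,G'\in{\cal F}$, and let $D$ and $D'$ attain the minima in $\Gamma_k(G)$
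and $\Gamma_k(G')$. Comparing both functions with $\tilde F_{k,D\vee D'}$ shows
that $\|G-G'\|\le\Gamma_k(G)+\Gamma_k(G')$. By (\ref{bias}) and (\ref{K}),
\[
\|\hat F^{(k)}-F_M\|\le2\Gamma_k(F_M)\le8(1+\mu)\eta+2U_k
\le\Lambda\epsilon_k+2(U_k-\eta)_+ .
\]
Summing (\ref{U}) over $k$, we conclude that
\[
\zeta=\max_{k^*\le k\le\bar k}
\big(\|\hat F^{(k)}-F_M\|-\Lambda\epsilon_k\big)_+
\quad\mbox{satisfies}\quad\ex\zeta\le CBn^{-1/3}.
\]

\medskip\noindent{\em The choice of $k$.}
Since $\epsilon_k$ is nondecreasing, we have $A_{k^*}\le2\zeta$, and so
$A_{\hat k}+\Lambda\epsilon_{\hat k}\le\Lambda\epsilon_{k^*}+2\zeta$. If
$\hat k\ge k^*$, the loss is at most $\Lambda\epsilon_{\hat k}+\zeta$. If
$\hat k<k^*$, comparison with $\hat F^{(k^*)}$ bounds it by
$A_{\hat k}+3\Lambda\epsilon_{k^*}+\zeta$. In both cases
\[
\|\hat F_M-F_M\|\le4\Lambda\epsilon_{k^*}+3\zeta .
\]
Taking expectations and using (\ref{eps}) completes the proof. \hfill$\Box$

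\subsection{A lower bound}

No estimator does better by more than a constant factor, even if it may depend
on the modulus.

\begin{thm}\label{thm:lower}
For all $n$, all $M>n^{1/3}$, every modulus satisfying (\ref{B}) and every
estimator $\hat F$,
\[
\sup_{p\in{\cal P}(M,\omega)}\ex\|\hat F-F_M\|\ge c_B\,r .
\]
\end{thm}

\noindent{\bf Proof}
First let $n<2^{81}$. The class contains $\theta\equiv1$ and
$\theta_i=1+(i-(M+1)/2)/(BM)$. Their structural distribution functions are at
distance at least $1/(5B)$, and the likelihood ratio of the second to the first
is at least $2^{-n}$. As $r\le B$, this settles the case. From now on
$m_1\ge2^{27}$.

Let $k$ be the largest index with $\bar\omega_k\ge\epsilon_k/B$, which exists
by (\ref{start}), and write $\epsilon=\epsilon_k$. Then
$r\le\epsilon_{k+1}+\bar\omega_{k+1}\le3\epsilon$. Put
\[
\gamma=2^{-14}/B,\qquad\delta=\gamma^2\epsilon .
\]
We shall show that the risk is at least $\delta/256$. The vector $\theta$ will
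be a staircase with nested waves added to it. On most cells of a stair the
waves add up to an integer multiple of $\delta$. The parity of this integer is
visible in $F_M$, but hardly in the data.

\medskip\noindent{\em The amplitudes.}
Let $k_l=k+2^l-1$ as before, but now let $L\ge0$ be the largest $l$ with
$2^l\le k$ and $m_{k_l}<M$. For $0\le l\le L$ put
\[
u_l=\min(\omega_{k_l},k\epsilon),\qquad
D_l=\Big\lfloor\frac{u_l-u_{l+1}}{\gamma\epsilon}\Big\rfloor,
\]
where $u_{L+1}=0$. Since $\omega_j$ is nonincreasing,
\[
2\sum_{l=0}^L2^l(u_l-u_{l+1})\ge\sum_{l=0}^L2^lu_l
\ge\sum_{j=k}^{2k-1}\min(\omega_j,k\epsilon)\ge k\epsilon/B .
\]
Together with $\sum_{l\le L}2^l\le2k$ this gives the first of the inequalities
\begin{equation}\label{D}
\sum_l2^lD_l\ge(2^{13}-2)k,\qquad\sum_lD_l\le k/\gamma,\qquad
\delta\sum_{l'\ge l}D_{l'}\le\gamma u_l .
\end{equation}
The other two follow by telescoping. The total amplitude $A=\delta\sum_lD_l$
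satisfies $0<A\le\gamma\min(B,k\epsilon)$.

\medskip\noindent{\em The waves.}
Let $\lambda$ be the power of two with $M/m_k\le\lambda<2M/m_k$, and put
\[
q_l=l(l+9)/2+\lfloor2^{l-1}\rfloor,\qquad
\tau_l=2^{20-q_l}\lambda,\qquad\ell_l=2^{l+5}\tau_l .
\]
For all $l\ge0$ one has $q_l\le2^l+19$, $q_{l+1}-q_l\ge l+5$ and
$2^{l-1}-1\le q_l-l\le3\cdot2^l$. So for $l\le L$,
\begin{equation}\label{lengths}
\tau_l\ge\frac M{m_{k_l}}>1,\qquad
\frac M{m_k}\le\ell_0<2^{26}\frac M{m_k},\qquad
2^{2^{l-1}-1}\le\frac{\ell_0}{\ell_l}\le2^{3\cdot2^l}.
\end{equation}
Thus $\tau_l$ and $\ell_l$ are integer powers of two, and $\ell_{l+1}$ divides
$2\tau_l$ for $l<L$.

A {\em block} of level $l$ is an interval $J=(a,a+\ell_l]$ with integer
endpoints. It carries the wave
\[
\psi_J(x)=\chi(x-a)-\chi(x-a-\ell_l/2),\qquad
\chi(x)=\Big(\min\Big\{1,\frac x{\tau_l},\frac{\ell_l/2-x}{\tau_l}\Big\}\Big)_+ .
\]
The wave sums to zero over the cells. It equals $1$ on
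$(a+\tau_l,a+\ell_l/2-\tau_l]$ and $-1$ on the shift of this interval by
$\ell_l/2$. Call these two intervals the {\em plateaus} of $J$. Starting from a
block of level 0, we tile the plateaus of each block of level $l<L$ by blocks
of level $l+1$. This is possible since $2\tau_l$ divides the length of a
plateau.

Any two of the resulting blocks are disjoint, or one lies in a plateau of the
other. Hence the vectors $(\psi_J(i))_i$ are orthogonal, and at almost every
$x$ at most one wave has a nonzero slope. Each block of level 0 contains the
same number $N_l\le\ell_0/\ell_l$ of blocks of level $l$. Call a cell a
{\em core cell} if it lies in a plateau of level $L$. The fraction of cells in
a block of level 0 that are not core cells is at most
$\sum_l4\tau_l/\ell_l=\sum_l2^{-l-3}\le1/4$.

\medskip\noindent{\em The staircase.}
By (\ref{lengths}), $R=\lfloor M/\ell_0\rfloor\ge2$. Put
$H=\min(\lfloor R/2\rfloor,4^k)$ and $S=\lfloor R/(2H)\rfloor$. For
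$s=1,\dots,S$, {\em stair} $s$ is the interval $((2s-2)H\ell_0,(2s-1)H\ell_0]$,
tiled by $H$ blocks of level 0. Note that
\begin{equation}\label{cover}
SH\ell_0\ge M/8 .
\end{equation}
Let $\beta$ be the continuous function that equals
$\beta_s=\beta_1+4A(s-1)$ on stair $s$, is linear between the stairs and is
constant after the last one. Choose $\beta_1$ such that
$\sum_{i=1}^M\beta(i)=M$. The slope of $\beta$ is at most $4\gamma/M$. This is
trivial if $S=1$. If $S\ge2$, then $H=4^k$ and
\[
\frac{AM}{H\ell_0}\le\gamma k\epsilon m_k4^{-k}
=\gamma\,4^{-k}\sqrt{km_k^3/n}\le\gamma\,4^{-k}\sqrt{k8^k}\le\gamma .
\]

We consider the vectors
\[
\theta_i=\beta(i)+\delta\sum_J\xi_J\psi_J(i),
\]
where $J$ runs through all blocks in all stairs, and $\xi_J\in\{0,\dots,D_l\}$
if $J$ has level $l$. They satisfy $\sum\theta_i=M$ and
$|\theta_i-1|\le4\gamma+A\le1/2$.

To verify the modulus, let $h=|i-j|/M>0$. The staircase contributes at most
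$4\gamma h\le4\gamma B\omega(h)$ to $|\theta_i-\theta_j|$. By (\ref{D}), the
levels with $1/m_{k_l}\le h$ together contribute at most $2\gamma\omega(h)$. At
any other level the slope of $\delta\xi_J\psi_J$ is at most
\[
\frac{\gamma u_l}{\tau_l}\le\frac{\gamma\,\omega(1/m_{k_l})\,m_{k_l}}M
\le\frac{\gamma\omega(h)}{hM}.
\]
These slopes occur on disjoint sets, so these levels together contribute at
most $\gamma\omega(h)$. Since $(4B+3)\gamma\le1$, we have
$\theta/M\in{\cal P}(M,\omega)$.

\medskip\noindent{\em The prior.}
Let ${\cal A}=\{l:D_l\ge1\}$ and let $b_1,\dots,b_S$ be independent fair bits.
Given the bits, draw the coefficients within each block of level 0 in stair
$s$ from the parity prior $\Pi^{b_s}$, independently for different such blocks.
At levels outside ${\cal A}$ the coefficients are zero.

Suppose that independent Poisson$(2n\theta_i/M)$ counts are observed. We apply
Proposition \ref{prop:parity} to one block of level 0 in stair $s$, with
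$\lambda_0=2n\beta_s/M\ge n/M$ and the vectors $2n\delta\psi_J/M$. Since
$n\delta^2=\gamma^4m_k/k$, it follows from (\ref{lengths}) that
\[
\frac1{\lambda_0}\sum_i\Big(\frac{2n\delta\psi_J(i)}M\Big)^2
\le\frac{4n\delta^2\ell_l}M\le\frac{2^{28}\gamma^4\ell_l}{k\ell_0}
\le\frac{\gamma^2\ell_l}{k\ell_0}=:v_l .
\]
By (\ref{D}) and (\ref{lengths}),
\[
ev_lD_l\le\frac{e\gamma\ell_l}{\ell_0}\le2^{-2^{l-1}},\qquad
\sum_lN_lv_lD_l^2\le k,\qquad\prod_lN_l\le2^{6k}.
\]
A stair consists of $H\le4^k$ independent blocks. So the total variation
distance between the distributions of its counts given $b_s=0$ and given
$b_s=1$ is at most
\[
4^k\,2^{6k}\,e^{k/2}\,2^{-\sum_l2^lD_l/4}\le1/2,
\]
again by (\ref{D}). The counts outside stair $s$ are independent of $b_s$ and
the counts inside it jointly. Hence any guess of $b_s$ from the Poisson counts
is wrong with probability at least $1/4$. By Section \ref{poisson}, any guess
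from $X$ is wrong with probability at least $1/4-2/n\ge1/8$.

\medskip\noindent{\em From tests to the risk.}
We finish as in Assouad's lemma. Define
\[
\phi_s(y)={\rm dist}(y-\beta_s,2\delta\mathbb Z)\,\I_{[|y-\beta_s|\le2A]},
\qquad\Phi_s(G)=-\int\phi_s'(y)G(y)\,dy .
\]
Since $2A\in2\delta\mathbb Z$, each $\phi_s$ is Lipschitz with constant 1.
Their supports have disjoint interiors, so
\begin{equation}\label{sum}
\sum_{s=1}^S|\Phi_s(\hat F)-\Phi_s(F_M)|\le\|\hat F-F_M\| .
\end{equation}
Integration by parts gives $\Phi_s(F_M)=M^{-1}\sum_i\phi_s(\theta_i)$. The
cells outside all stairs contribute a nonrandom amount $y_s$ to this average,
and the cells of the other stairs contribute nothing. At a core cell of stair
$s$ the sum $\sum_J\xi_J\psi_J(i)$ is an integer with the parity of $b_s$, so
that $\phi_s(\theta_i)=\delta b_s$. At the remaining cells of the stair
$0\le\phi_s(\theta_i)\le\delta$. With $\Theta=\delta H\ell_0/M$ we obtain
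\[
\Phi_s(F_M)\le y_s+\Theta/4\ \mbox{ if }b_s=0,\qquad
\Phi_s(F_M)\ge y_s+3\Theta/4\ \mbox{ if }b_s=1 .
\]
Guess $b_s=1$ when $\Phi_s(\hat F)>y_s+\Theta/2$, and $b_s=0$ otherwise. If the
guess is wrong, the $s$th term in (\ref{sum}) is at least $\Theta/4$. So the
Bayes risk is at least $S\Theta/32$, which is at least $\delta/256$ by
(\ref{cover}). \hfill$\Box$

\subsection{Consistency}

The two theorems show exactly how far (\ref{old}) can be weakened within the
classes ${\cal P}(M,\omega)$.

\begin{cor}\label{cor:iff}
Let $M>n^{1/3}$ and $\omega$ depend on $n$, and let (\ref{B}) hold with $B$
fixed. There are estimators whose maximal risk over ${\cal P}(M,\omega)$ tends
to zero if and only if
\begin{equation}\label{iff}
\omega(n^{-1-\alpha})\,\I_{[M>n^{1+\alpha}]}\to0
\quad\mbox{for every }\alpha>0 .
\end{equation}
In that case the multiscale estimator is one of them.
\end{cor}

\noindent{\bf Proof}
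We must show that (\ref{iff}) is equivalent to $r\to0$. Let $\Omega_\alpha$
denote the expression in (\ref{iff}). Then $\omega_j\le\Omega_\alpha$ if
$m_j\ge n^{1+\alpha}$, and $\omega_j\ge\Omega_\alpha$ if $m_j\le n^{1+\alpha}$.

Assume (\ref{iff}) and take $k$ with $n\le m_k<2n$. Then
$k\sim\frac23\log_2n$ and $\epsilon_k\to0$. At most $1+\alpha\log_2n$ indices
$j\ge k$ have $m_j<n^{1+\alpha}$. Hence $\limsup r\le3B\alpha/2$ for every
$\alpha>0$.

Conversely, fix $\alpha$ and take $k$ with
$n^{1+\alpha/2}\le m_k<2n^{1+\alpha/2}$. By monotonicity
$r\ge\min(\epsilon_k,\bar\omega_k)$, and $\epsilon_k\to\infty$. The fraction of
indices $k\le j<2k$ with $m_j\le n^{1+\alpha}$ has a positive limit. So $r\to0$
forces $\Omega_\alpha\to0$. \hfill$\Box$

\bigskip

The bound $B$ is the only input that $\hat F_M$ needs. Under (\ref{old}) it can
be taken from the data as well.

\begin{cor}\label{cor:B}
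Compute $\hat F_M$ with $B$ replaced by
\[
\hat B=2+\Big\lceil\max_{I\in{\cal G}_1}\frac M{n|I|}\sum_{j\in I}X_j\Big\rceil .
\]
Then (\ref{oracle}) holds for every $p$ with $\Delta_1\le1$, with
$B_0=\max_i\theta_i$ in place of $B$. Under (\ref{old}) this applies for all
large $n$, and the risk tends to zero.
\end{cor}

\noindent{\bf Proof}
The variables in the maximum are unbiased for the group means of $\theta$.
There are at most $m_1$ of them, each with variance at most $2B_0m_1/n$. So
they are all within 1 of their means, except on an event of probability at most
$2B_0n^{-1/3}$. On that event the loss is at most 2. Off that event
$B_0\le\hat B\le B_0+4$, and the loss is bounded by the sum of the losses for
the at most five integers $B$ in this range. Theorem \ref{thm:upper} applies to
each of them. Finally, (\ref{old}) implies that $B_0$ is bounded and that
$\Delta_1\to0$. \hfill$\Box$

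\section{Discussion}\label{discussion}

Condition (\ref{old}) asks that $\theta$ be nearly constant over every stretch
of $o(M)$ cells. By Corollary \ref{cor:iff}, only stretches of
$M/n^{1+\alpha}$ cells matter, although such a stretch is unlikely to contain a
single observation.

All the scales in (\ref{r}) are needed. If, for instance,
$\omega_{k+j}\asymp\omega_k/(1+j)$ for $0\le j<k$, then each of the roughly
$\log_2k$ levels in our proofs contributes equally to $\bar\omega_k$. This is
why the estimator has a separate degree for each level, and why the prior
spreads one bit over all levels.

Our results concern orders of magnitude. The constants are large, and the
estimator as defined is not meant for samples of realistic size. The dependence
on $B$ differs between the two bounds, so the case of unbounded $\theta_i$
remains open. A modulus describes smoothness up to order one, and we have not
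treated smoother parent densities, pointwise loss, or the maximal risk of the
kernel estimator.

\bigskip

\noindent{\bf\Large References}

\begin{description}

\item Cai, T.T. and M.G. Low (2011), Testing composite hypotheses, Hermite
polynomials and optimal estimation of a nonsmooth functional,
{\em Ann. Statist.}, 39, 1012--1041.

\item Van Es, B., C.A.J. Klaassen and R.M. Mnatsakanov (2002), Estimating the
structural distribution function of cell probabilities, arXiv:math/0210425.

\item Van Es, B. and S. Kolios (2002), Estimating a structural distribution
function by grouping, arXiv:math/0203080.

\item Goldenshluger, A. and O. Lepski (2011), Bandwidth selection in kernel
density estimation: oracle inequalities and adaptive minimax optimality,
{\em Ann. Statist.}, 39, 1608--1632.

\item Han, Y., J. Jiao and R. Mukherjee (2020), On estimation of $L_r$-norms in
Gaussian white noise models, {\em Probab. Theory Related Fields}, 177,
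1243--1294.

\item Han, Y., J. Jiao and T. Weissman (2018), Local moment matching: a unified
methodology for symmetric functional estimation and distribution estimation
under Wasserstein distance, {\em Proc. Conference on Learning Theory},
arXiv:1802.08405.

\item Kerkyacharian, G., O. Lepski and D. Picard (2001), Nonlinear estimation
in anisotropic multi-index denoising, {\em Probab. Theory Related Fields}, 121,
137--170.

\item Khmaladze, E.V. (1988), The statistical analysis of a large number of
rare events, Report MS-R8804, CWI, Amsterdam.

\item Klaassen, C.A.J. and R.M. Mnatsakanov (2000), Consistent estimation of
the structural distribution function, {\em Scand. J. Statist.}, 27, 733--746.

\item Lepski, O., A. Nemirovski and V. Spokoiny (1999), On estimation of the
$L_r$ norm of a regression function, {\em Probab. Theory Related Fields}, 113,
221--253.

\item Miao, Z., W. Kong, R.K. Vinayak, W. Sun and F. Han (2024), Fisher--Pitman
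permutation tests based on nonparametric Poisson mixtures with application to
single cell genomics, {\em J. Amer. Statist. Assoc.}, 119, 394--406.

\item Radavi\v cius, M. (2020), A consistent estimator of structural
distribution, {\em Austrian J. Statist.}, 49, 99--105.

\item Sahai, A. and S. Vadhan (2003), A complete problem for statistical zero
knowledge, {\em J. ACM}, 50, 196--249.

\item Valiant, G. and P. Valiant (2011), Estimating the unseen: an
$n/\log(n)$-sample estimator for entropy and support size, shown optimal via
new CLTs, {\em Proc. 43rd ACM Symposium on Theory of Computing}, 685--694.

\end{description}

\end{document}
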